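# The sample complexity of two-sided chance constraints under Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Two-sided chance constraint; Gaussian mixture; Sample complexity; Second-order cone programming

## Abstract

Fathabad, Cheng, Pan and Yang showed that a low-risk two-sided chance constraint has arbitrarily tight second-order cone (SOC) approximations when the uncertainty is a known Gaussian mixture with proportional covariances. We determine how tight any approximation can be when the mixture must be learned from independent samples. Fix the dimension, the number $K$ of components, and a lower bound $w\le 1/(2K)$ on the weights. The task is to reject every decision with risk above $\epsilon$ and accept every decision with risk at most $(1-\tau)\epsilon$, with confidence $1-\beta$. For small $\epsilon$, $\tau\le1/2$ and $\beta\le1/8$, we prove that

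$$\Theta\big(\tau^{-2}\,\ln^{4K-2}(1/\epsilon)\,\ln(1/\beta)\big)$$

samples are necessary and sufficient. The lower bound applies to every method, even for sizing a single reserve. The SOC formulation attains it after a minimum-distance fit. Allowing arbitrary covariances leaves the sample complexity unchanged, while requiring equal covariances lowers the exponent to $2K$ for sufficiently small fixed $w$. The main tool is a Turán-type inequality for signed sums of Gaussian densities that needs no separation or boundedness of the parameters. Our constants are not explicit, and we do not address the cost of computing the fit.

## 1. Introduction

Chance-constrained optimal power flow (OPF) limits the probability that forecast errors push generation, voltages or line flows out of range. Each range has two ends, which leads to the two-sided chance constraint (TCC). Lubin, Bienstock, & Vielma (2015) proved that a Gaussian TCC is convex for risk levels $\epsilon\le1/2$. Fathabad, Cheng, Pan, & Yang (2022) extended this result to Gaussian mixtures (GMs) with proportional covariances, provided that $\epsilon$ is at most half the smallest weight. They also constructed asymptotically tight SOC approximations. Their experiments fit one or two components to data, and they propose larger mixtures for future work.

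These guarantees concern the fitted distribution. Adding linear pieces removes the approximation error, but the error in the fit remains. We therefore ask how much data any formulation needs in order to be tight for the true mixture, and how the answer changes with $K$.

Later work has developed mixed-integer approximations for general GMs (Dey, Mehrotra, & Subramanyam, 2025), fitting procedures adapted to OPF constraints (Yi, Maldonado, & Subramanyam, 2025), and robust GM models (Dey & Mehrotra, 2026). Without a distributional model, the scenario approach uses a number of samples proportional to $1/\epsilon$ (Campi & Garatti, 2008). Parametric information can reduce this requirement (Lam & Li, 2020). To our knowledge, the optimal sample size for GM chance constraints has not been determined.

The closest statistical results concern parameter estimation. Hardt & Price (2015) and Manole & Ho (2020) obtained sharp rates for two components with unequal variances. Heinrich & Kahn (2018) and Wu & Yang (2020) treated mixtures with more components, the latter including a common unknown variance. The recent preprint *Separation-dependent minimax rates for finite location-scale Gaussian mixtures* (arXiv:2612.46005) studies general location-scale mixtures.

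Accurate parameters are, however, more than a chance constraint needs. Let $L=\ln(1/\epsilon)$. Controlling the tail of each component to relative error $\tau$ requires its variance to relative error about $\tau/L$. On the instances of Section 4 with proportional covariances, that takes at least of order $(L/\tau)^{4K-2}$ samples. We show that errors in different components cancel even far beyond the observed data, so that order $L^{4K-2}/\tau^2$ suffices.

Our contributions, for a correctly specified mixture with weights bounded below, are as follows.

- We bound a signed sum of Gaussian densities at every point in terms of its $L^1$ norm, with a constant depending only on the number of terms (Proposition 1). This is a Gaussian counterpart of the Turán–Nazarov inequalities for exponential sums (Nazarov, 1994).
- We deduce that $O_K\big(w^{-2}\tau^{-2}L^{4K-2}(n+\ln(1/\beta))\big)$ samples in dimension $n$ make the SOC formulation tight for all TCCs simultaneously (Theorem 1).
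- We construct instances showing that no method improves the dependence on $\epsilon$, $\tau$ or $\beta$ for fixed $K,n,w$ and small $\epsilon$. They also give a lower bound on excess reserves (Theorem 2).
- We prove matching bounds with exponent $2K$ for equal covariances. Thus the component scale factors allowed by Fathabad et al. nearly double the exponent when $K$ is large.

Section 2 defines the problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2. Mathematical model

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\|\cdot\|$ for the $L^1(\mathbb R)$ norm, and $L=\ln(1/\epsilon)$.

### 2.1. TCCs under a known mixture

For a distribution $P$ on $\mathbb R^n$, define

$$X_P(\epsilon)=\big\{(\boldsymbol h,l,u):\ P(l\le \boldsymbol h^\top\boldsymbol\xi\le u)\ge1-\epsilon\big\}.$$

Each TCC in the linearized AC OPF model requires an affine function of the decisions to lie in this set. The simplest example sizes a symmetric reserve for the total forecast error:

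$$u_P(\epsilon)=\min\big\{u:\ P(|\boldsymbol 1^\top\boldsymbol\xi|\le u)\ge1-\epsilon\big\}. \tag{1}$$

**Assumption 1.** The distribution is $P=\sum_{k=1}^K w_k\,\mathcal N(\boldsymbol\mu_k,\Sigma_k)$, with $\Sigma_k\succ0$ and $w_k\ge w>0$. Components may coincide. It belongs to a known class $\mathcal M$, which is one of the following.

| Class | Covariances | Exponent $r$ | Threshold $w_0$ |
|---|---|---|---|
| $\mathcal M^{\rm all}$ | arbitrary | $4K-2$ | $1/(2K)$ |
| $\mathcal M^{\rm prop}$ | $\Sigma_k=\eta_k\Sigma$ | $4K-2$ | $1/(2K)$ |
| $\mathcal M^{\rm eq}$ | $\Sigma_k=\Sigma$ | $2K$ | half the smallest probability in the $K$-point Gauss–Hermite rule |

All weights, means and covariances are unknown. The threshold $w_0$ is used only in the lower bound. The class $\mathcal M^{\rm prop}$ is the model of Fathabad et al. (2022).

We use their results in the following form. Let $P\in\mathcal M^{\rm prop}$ and $2\delta<\epsilon\le w/2$. Take their piecewise linear interpolant of $\Phi$ with error at most $\delta$. Their formulation, consisting of one SOC constraint and linear constraints, projects onto a set $Y_P(\epsilon,\delta)$ with

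$$X_P(\epsilon-2\delta)\subseteq Y_P(\epsilon,\delta)\subseteq X_P(\epsilon). \tag{2}$$

The second inclusion is their Theorem 1. The first follows from their Propositions 1 and 3, because interpolation lowers the left side of their constraint (12a) by at most $2\delta\lambda$.

### 2.2. TCCs under an unknown mixture

A *rule* maps $N$ independent samples from $P$ to a set $\hat X$ of triples $(\boldsymbol h,l,u)$. It may be randomized, and it is subject to no convexity or running-time restriction.

**Definition 1.** Let $0<\tau\le1/2$ and $0<\beta\le1/8$. A rule is *$(\epsilon,\tau,\beta)$-tight* if, for every $P\in\mathcal M$, with probability at least $1-\beta$,

$$X_P((1-\tau)\epsilon)\subseteq\hat X\subseteq X_P(\epsilon). \tag{3}$$

When (3) holds, using $\hat X$ in any number of TCCs gives decisions that satisfy each true TCC. The optimal cost lies between the true optimal costs at levels $\epsilon$ and $(1-\tau)\epsilon$.

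## 3. Tight approximation from data

In this section, $C$ denotes positive constants that depend only on $K$ and may change from line to line.

### 3.1. An inequality for Gaussian sums

Consider $D=\sum_{j=1}^m c_jg_j$, where $c_j\ne0$ and $g_j$ is the density of $\mathcal N(\mu_j,\sigma_j^2)$. For $\mathcal M^{\rm all}$ and $\mathcal M^{\rm prop}$, call $D$ *admissible* if $m\le2K$. For $\mathcal M^{\rm eq}$, call it admissible if it has at most $K$ terms of each sign and terms of the same sign have the same variance.

The difference of two one-dimensional projected densities from $\mathcal M$ is admissible. So is every subsum $D_I=\sum_{j\in I}c_jg_j$ of an admissible sum.

**Proposition 1.** *Every admissible sum satisfies*

$$|D(x)|\le C\|D\|\sum_{j=1}^m\left(1+\frac{|x-\mu_j|}{\sigma_j}\right)^{r}g_j(x),\qquad x\in\mathbb R. \tag{4}$$

The coefficients enter the right side only through $\|D\|$, so the bound remains useful when the terms nearly cancel. The proof requires four lemmas. The first uses the deconvolution argument of Kalai, Moitra, & Valiant (2010).

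**Lemma 1.** *An admissible sum has at most $r$ sign changes.*

**Proof.** Gaussian convolution does not increase the number of sign changes of a bounded function (Karlin, 1968). An upper bound on this number also passes to pointwise limits.

We show by induction that $m$ terms give at most $2m-2$ sign changes. The case $m=1$ is clear. By perturbation, assume that $\sigma_1$ is strictly smallest. Let $D'$ consist of the other terms with their variances reduced by $\sigma_1^2$, and let $U_t$ be the uniform density on $[\mu_1-t,\mu_1+t]$. For small $t$, the function $c_1U_t+D'$ has constant sign on this interval. It therefore has at most two more sign changes than $D'$. Its convolution with $\mathcal N(0,\sigma_1^2)$ tends to $D$ as $t\to0$, which completes the induction.

For $\mathcal M^{\rm eq}$, we may assume that both signs occur and, after perturbing and possibly negating, that the positive terms have strictly smaller variance. Replace all of them by narrow uniform densities as above. The remaining function is negative and bounded, so there are at most $2K$ sign changes. □

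Write $D=H\varphi$, where

$$H(x)=\sum_j c_j'e^{q_j(x)},\qquad q_j(x)=a_jx+b_jx^2,\qquad a_j=\frac{\mu_j}{\sigma_j^2},\quad b_j=\frac{1-\sigma_j^{-2}}2.$$

Here $c_j'$ has the sign of $c_j$, and $b_j=b_k$ exactly when $\sigma_j=\sigma_k$. Admissibility thus makes sense for any real exponential sum of this form. Define the *offset* of term $j$ and the size of the first derivatives at zero by

$$\omega_j=\max\{|a_j|,|b_j|^{1/2}\},\qquad J_k(H)=\max_{0\le i\le k}|H^{(i)}(0)|.$$

Replacing $H(x)$ by $H(Tx)$ multiplies all offsets by $T$.

The next lemma is closely related to Lemma G.7 of arXiv:2612.46005, which compares density distances with finitely many moments on compact parameter sets. We prove the signed version that we need.

**Lemma 2.** *If $H$ is admissible and all offsets are at most 1, then $|H(t)|\le Ce^{C|t|^2}J_r(H)$ for all $t\in\mathbb C$.*

**Proof.** We first prove

$$|H(t)|\le Ce^{C|t|^2}J_k(H) \tag{5}$$

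for some $k\ge r$ depending only on $K$. For the induction, allow sums $\sum_{j=1}^mR_je^{q_j}$ with polynomials $R_j$ of degree at most $p$ and $|a_j|,|b_j|\le A$. Let $k$ and the constants depend on $m,p,A$. The case $m=0$ is trivial.

For $m\ge1$, put $G=e^{-q_1}H$. Then $G^{(p+1)}$ is a sum of the same kind with parameters $m-1$, $2p+1$ and $2A$. The induction hypothesis and Taylor's formula give (5) for $G$, with $k$ increased by $p+1$. Leibniz's rule gives $J_k(G)\le CJ_k(H)$, and multiplying by $e^{q_1}$ proves (5).

It remains to show that $J_k(H)\le CJ_r(H)$. Otherwise there are admissible $H_i$, with offsets at most 1, such that $J_k(H_i)=1$ and $J_r(H_i)\to0$. By (5) and Montel's theorem, a subsequence converges locally uniformly to an entire function $H_\infty\not\equiv0$ with $J_r(H_\infty)=0$.

Let $B=C+2$, with $C$ from (5), and set

$$F_i(t)=H_i(\mathrm it)e^{-Bt^2}.$$

This is the Fourier transform of an admissible sum $f_i$ with means $a_j$ and variances $2(B+b_j)$. On the strip $|\operatorname{Im}t|\le1$, the functions $F_i$ are bounded by a fixed multiple of $e^{-(\operatorname{Re}t)^2}$. Cauchy's estimates show that they converge in the Schwartz space. Hence $f_i$ converges in that space to a real function $f\not\equiv0$.

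Since $J_r(H_\infty)=0$, the moments of $f$ of orders $0,\dots,r$ vanish. By Lemma 1, $f$ has at most $r$ sign changes. Some nonzero polynomial $R$ of degree at most $r$ therefore satisfies $Rf\ge0$. Then $\int Rf>0$, a contradiction. □

**Lemma 3.** *There is $\kappa\in(0,1/2]$, depending only on $K$, such that the following hold for admissible sums $D=H\varphi$.*

*(i) If all offsets are at most $\kappa$, then $|H(t)|\le Ce^{|t|^2/4}\|D\|$ on $\mathbb C$.*

*(ii) If $T\ge1$ and all offsets are at most $\kappa/T$, then $D^T(y):=H(Ty)\varphi(y)$ is admissible and $\|D^T\|\le CT^r\|D\|$.*

*(iii) Along any sequence with $\|D\|\le1$ and offsets tending to zero, a subsequence of the functions $H$ converges locally uniformly to a polynomial.*

**Proof.** Apply Lemma 2 to $H(t/\kappa)$. For a sufficiently small fixed $\kappa$, this gives

$$|H(t)|\le Ce^{|t|^2/4}J_r(H)$$

whenever all offsets are at most $\kappa$. In particular, $\|D\|\le CJ_r(H)$.

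Conversely, $J_r(H)\le C\|D\|$. Otherwise, Montel's theorem applied to a sequence with $J_r(H)=1$ and $\|D\|\to0$ would give a nonzero entire function vanishing on $\mathbb R$. This proves (i). Statement (ii) follows from these two norm comparisons and $J_r(H(T\,\cdot))\le T^rJ_r(H)$.

For (iii), statement (i) provides an entire subsequential limit. For every fixed $T\ge1$, statements (i) and (ii) bound that limit by $CT^r$ on $|t|\le T$. It is a polynomial by Liouville's theorem. □

The last lemma limits cancellation between separated groups of terms.

**Lemma 4.** *Let $D$ be admissible and $0\le t\le\kappa$. Suppose that $\omega_j\le t$ for $j\in I$ and $\omega_j\ge t+\kappa/(2K)$ for $j\notin I$. Then $\|D_I\|\le C\|D\|$.*

**Proof.** Otherwise there is a sequence satisfying the hypotheses, with $m$ and $I$ fixed, along which $\|D\|/\|D_I\|\to0$. We suppress its index and pass to subsequences as needed.

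Assume that $(\mu_k-\mu_j)/\sigma_j$ and $\sigma_k/\sigma_j$ converge in the extended reals for all $j,k$. Call $j$ and $k$ equivalent if these limits are 0 and 1, respectively. This is an equivalence relation, and affine changes of variable do not affect it.

The offset is continuous in $(\mu,\sigma)$, and $\{\omega\le\kappa\}$ is compact in $\mathbb R\times(0,\infty)$. Thus, if $j\in I$ and $k$ is equivalent to $j$, then $\omega_k-\omega_j\to0$, which forces $k\in I$. So $I$ is a union of classes.

Rescale the coefficients so that the maximum of $\|D_\Gamma\|$ over classes $\Gamma$ is 1, attained at a fixed class $\Gamma_0$. Then $\|D_I\|\le2K$, so $\|D\|\to0$.

Choose a representative $(\mu_\Gamma,\sigma_\Gamma)$ in each class. Change variables so that the representative of $\Gamma_0$ is $(0,1)$. With $z=(x-\mu_\Gamma)/\sigma_\Gamma$, write

$$D_\Gamma(x)=\sigma_\Gamma^{-1}H_\Gamma(z)\varphi(z).$$

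The offsets of $H_\Gamma$ tend to zero. By Lemma 3, $H_\Gamma$ tends to a polynomial $R_\Gamma$, and eventually

$$|D_\Gamma(x)|\le C\sigma_\Gamma^{-1}e^{-z^2/4}. \tag{6}$$

Dominated convergence gives $\|R_{\Gamma_0}\varphi\|=1$.

If $\sigma_\Gamma\to0$, $\sigma_\Gamma\to\infty$ or $|\mu_\Gamma|\to\infty$, then (6) shows that $D_\Gamma(x)\to0$ for all but at most one $x$. Each remaining $D_\Gamma$ tends pointwise to a polynomial times a normal density, and different classes give different densities. By Fatou's lemma, these limits sum to zero.

This is impossible. At least one polynomial is nonzero. Among the nonzero terms, the one with the largest variance, with ties broken by the largest mean, dominates as $x\to+\infty$. □

We can now prove the proposition. Grouping components at successive scales is familiar from Heinrich & Kahn (2018). Here the factors lost at successive scales multiply to a single power of $|x|$.

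**Proof of Proposition 1.** We use induction on $m$. Since (4) is invariant under affine changes of variable, assume that $g_1=\varphi$. Let $\Omega=\max_j\omega_j$. If $\Omega=0$, then $D$ is a multiple of $\varphi$ and (4) is immediate. This covers $m=1$.

*Case 1: $\Omega\ge\kappa$.* The numbers $\min\{\omega_j,\kappa\}$ include 0 and $\kappa$. Two consecutive values therefore differ by at least $\kappa/(2K)$. Splitting at this gap gives two shorter sums. Each has norm at most $C\|D\|$, by Lemma 4 and the triangle inequality. Apply the induction hypothesis to both.

*Case 2: $0<\Omega<\kappa$.* When all offsets are at most $\kappa$, the ratios

$$\frac{g_j(x)}{\varphi(x)e^{q_j(x)}}\qquad\text{and}\qquad\frac{1+|x-\mu_j|/\sigma_j}{1+|x|}$$

lie between positive absolute constants. For such sums, (4) is equivalent, up to its constant, to

$$|H(x)|\le C\|D\|(1+|x|)^r\sum_je^{q_j(x)}. \tag{7}$$

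Let $T_0=\kappa/\Omega>1$. If $|x|\le T_0$, put $T=\max\{1,|x|\}$ and apply Lemma 3(i) to $D^T$ at $x/T$. Together with Lemma 3(ii), this gives $|H(x)|\le CT^r\|D\|$. Inequality (7) follows because $q_1=0$.

If $|x|>T_0$, note that $D^{T_0}$ has largest offset $\kappa$, so Case 1 applies to it. Using (7) for $D^{T_0}$ at $x/T_0$, and then Lemma 3(ii), we obtain

$$|H(x)|\le CT_0^r\|D\|\,(1+|x|/T_0)^r\sum_je^{q_j(x)}.$$

Since $T_0+|x|\le2|x|$, this proves (7). □

### 3.2. A sufficient sample size

Proposition 1 converts an additive error in a density into a relative error in a small probability.

**Proposition 2.** *Let $F$ and $G$ be univariate GMs with weights at least $w$, and suppose that the difference $D$ of their densities is admissible. For every Borel set $S$ and $0<\epsilon\le1/2$,*

$$|F(S)-G(S)|\le Cw^{-1}L^{r/2}\|D\|\,\big(F(S)+G(S)+\epsilon\big).$$

**Proof.** Integrate (4) over $S$, and split the $j$th integral at $|x-\mu_j|/\sigma_j=2\sqrt L$. The inner part is at most $CL^{r/2}\int_Sg_j$. The outer part is at most

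$$\int_{|z|>2\sqrt L}(1+|z|)^r\varphi(z)\,dz\le Ce^{-L}=C\epsilon.$$

Finally, $\sum_j\int_Sg_j\le(F(S)+G(S))/w$. □

Let $d(P,P')$ be the supremum of $|P(A)-P'(A)|$ over half-spaces $A$, and let $P_N$ be the empirical distribution. Half-spaces have Vapnik–Chervonenkis dimension $n+1$. Hence, with probability at least $1-\beta$,

$$d(P_N,P)\le C\sqrt{\frac{n+\ln(1/\beta)}N} \tag{8}$$

(Devroye & Lugosi, 2001, Chapters 2–4).

A *minimum-distance fit* is a mixture $\hat P\in\mathcal M$ that minimizes $d(\hat P,P_N)$ up to an additive $N^{-1/2}$. It can be selected measurably from a countable subset of $\mathcal M$ that is dense in total variation.

**Theorem 1.** *Under Assumption 1, let $0<\epsilon\le w/2$, $0<\tau\le1/2$ and $0<\beta\le1/8$. There is a constant $C_K$ such that, if*

$$N\ge C_K\,w^{-2}\tau^{-2}L^r\big(n+\ln(1/\beta)\big),$$

*then the rule $\hat X=X_{\hat P}((1-\tau/2)\epsilon)$ is $(\epsilon,\tau,\beta)$-tight. For $\mathcal M^{\rm prop}$ and $\mathcal M^{\rm eq}$, so is the SOC rule $\hat X=Y_{\hat P}((1-\tau/2)\epsilon,\tau\epsilon/8)$.*

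**Proof.** Suppose that (8) holds. We have $d(\hat P,P)\le2d(P_N,P)+N^{-1/2}$.

Fix a triple $(\boldsymbol h,l,u)$, and let $p$ and $\hat p$ be its violation probabilities under $P$ and $\hat P$. They agree if $\boldsymbol h=\boldsymbol 0$. Otherwise, let $D$ be the difference of the two densities of $\boldsymbol h^\top\boldsymbol\xi$. By Lemma 1, the line splits into at most $r+1$ intervals on which $D$ does not change sign. Therefore $\|D\|\le2(r+1)d(\hat P,P)$.

For $C_K$ large enough, Proposition 2 now gives

$$|p-\hat p|\le\frac{\tau}{16}(p+\hat p+\epsilon)$$

for all triples simultaneously. If $\min\{p,\hat p\}\le\epsilon$, then $p+\hat p+\epsilon\le3\epsilon+|p-\hat p|$, so $|p-\hat p|\le\tau\epsilon/4$. It follows that

$$X_P((1-\tau)\epsilon)\subseteq X_{\hat P}((1-3\tau/4)\epsilon)\subseteq X_{\hat P}((1-\tau/2)\epsilon)\subseteq X_P(\epsilon).$$

By (2), the SOC set lies between the two middle sets. □

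## 4. Lower bounds

We construct two mixtures that are hard to distinguish but require different reserves. Moment matching by quadrature is a standard source of such pairs. See Wu & Yang (2020), including for the Gauss–Hermite comparison, and Manole & Ho (2020) for a two-component scale example. Our task is to control the likelihood ratio throughout the tail.

In this section, constants may depend on $K$ and $n$. We assume $w\le w_0$ and put $\nu=r/2$.

### 4.1. The hard instances

For $\mathcal M^{\rm prop}$ and $\mathcal M^{\rm all}$, we have $\nu=2K-1$. Define

$$E_\pm(t)=\frac1\nu\sum_{j=0}^{\nu-1}\exp\left(\pm\frac t2\cos\frac{2\pi j}\nu\right),\qquad V(\boldsymbol\xi)=\boldsymbol\xi^\top\boldsymbol\xi.$$

For $\mathcal M^{\rm eq}$, we have $\nu=K$. Let $W$ follow the $K$-point Gauss–Hermite rule for $\mathcal N(0,1)$, and define

$$E_+(t)=e^{t/2},\qquad E_-(t)=\mathbb E\cosh(\sqrt t\,W),\qquad V(\boldsymbol\xi)=\xi_1^2.$$

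**Lemma 5.** *In both cases, $E_+$ is increasing on $[0,\infty)$. Moreover, for some $\gamma\in(0,1]$, the ratio $\rho=E_-/E_+$ satisfies*

$$1-Ct^\nu\le\rho(t)\le\exp\big(-\gamma\min\{t,t^\nu\}\big),\qquad t\ge0. \tag{9}$$

**Proof.** In the first case,

$$\frac1\nu\sum_{j=0}^{\nu-1}\cos^k\frac{2\pi j}\nu=2^{-k}\sum_{i:\ \nu\mid k-2i}\binom ki.$$

These moments are nonnegative. They vanish for odd $k<\nu$ and are positive for $k=\nu$, which is odd.

In the second case, let $Z$ be standard normal. The Gaussian quadrature error formula gives $\mathbb EW^{2k}\le\mathbb EZ^{2k}$ for all $k$, with equality for $k<K$ and strict inequality for $k=K$. Also, $E_+(t)=\mathbb E\cosh(\sqrt t\,Z)$.

In both cases, therefore, $E_+$ and $E_+-E_-$ have nonnegative Taylor coefficients, and the latter vanishes to order exactly $\nu$. So $-\ln\rho(t)$ is positive for $t>0$ and is asymptotic to a positive multiple of $t^\nu$ at zero. As $t\to\infty$, the ratio $-t^{-1}\ln\rho(t)$ tends to $(1-\cos(\pi/\nu))/2$ in the first case and to $1/2$ in the second. Both limits are positive, and (9) follows by continuity. □

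Let $\varphi_n$ be the density of $\mathcal N(\boldsymbol 0,I_n)$. For $0<s\le1/4$, define $P_\pm$ by the densities

$$f_\pm(\boldsymbol\xi)=Z_\pm^{-1}\,\varphi_n(\boldsymbol\xi)\,E_\pm(sV(\boldsymbol\xi)),$$

where $Z_\pm$ are normalizing constants.

In the first case, the components are $\mathcal N(\boldsymbol 0,(1\mp sy)^{-1}I_n)$, where $y$ ranges over the $K$ distinct cosines. As $s\to0$, each weight tends to $1/\nu$ or $2/\nu$, both of which exceed $1/(2K)$.

In the second case, $P_+$ is a single Gaussian. The components of $P_-$ are $\mathcal N(\sqrt s\,y\boldsymbol e_1,I_n)$, where $y$ ranges over the quadrature nodes, and their weights tend to the quadrature weights. Hence, in both cases, $P_\pm\in\mathcal M$ for small $s$.

**Proposition 3.** *There are $s_0\in(0,1/4]$ and $L_0\ge1$ such that, for $s\le s_0$, we have $P_\pm\in\mathcal M$ and*

$$\mathrm{KL}(P_-\,\|\,P_+)\le Cs^r. \tag{10}$$

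*Moreover, let $L\ge L_0$ and $\psi=s\min\{1,(sL)^{\nu-1}\}$. For $u\ge\sqrt L$ and $0\le\Delta\le\gamma\psi/3$,*

$$P_+\big(|\xi_1|>(1+\Delta)u\big)\ge e^{\gamma\psi L/4}\,P_-(|\xi_1|>u). \tag{11}$$

**Proof.** Each moment of $V$ under $P_+$ is bounded uniformly in $s\le1/4$. By (9),

$$Z_-/Z_+=\mathbb E_{P_+}\rho(sV)\in[1-Cs^\nu,1].$$

Since $f_-/f_+=\rho(sV)Z_+/Z_-$, we obtain $|f_-/f_+-1|\le Cs^\nu(1+V^\nu)$ for small $s$. Thus $\chi^2(P_-\|P_+)\le Cs^{2\nu}$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which proves (10).

On $\{|\xi_1|>u\}$, we have $V\ge L$, and so $\min\{sV,(sV)^\nu\}\ge\psi V$. Using (9) and $s^\nu\le\psi$, we get

$$f_+\ge f_-\exp(\gamma\psi V-C\psi)$$

on this set.

Now scale the coordinates appearing in $V$ by $1+\Delta$. The Jacobian is at least 1, $E_+$ is increasing, and $(1+\Delta)^2-1\le3\Delta$. Consequently,

$$P_+\big(|\xi_1|>(1+\Delta)u\big)\ge\int_{|\xi_1|>u}e^{-3\Delta V/2}f_+\ \ge\ e^{\gamma\psi L/2-C\psi}\,P_-(|\xi_1|>u).$$

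Taking $L_0\ge4C/\gamma$ proves (11). □

### 4.2. A necessary sample size

We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2). For any test between $P_-$ and $P_+$ based on $N$ samples, the two error probabilities sum to at least $\frac12\exp(-N\,\mathrm{KL}(P_-\|P_+))$. If both are at most $\beta\le1/8$, it follows that

$$N\ge\frac{\ln(1/\beta)}{3\,\mathrm{KL}(P_-\|P_+)}. \tag{12}$$

**Theorem 2.** *Under Assumption 1 with $w\le w_0$, there are $c,\epsilon_0,\Delta_0>0$, depending only on $K$ and $n$, such that the following hold for $0<\epsilon\le\epsilon_0$ and $0<\beta\le1/8$.*

*(a) For $0<\tau\le1/2$, every $(\epsilon,\tau,\beta)$-tight rule uses*

$$N\ge c\,\tau^{-2}L^r\ln(1/\beta)$$

*samples. The same holds for any estimator $\hat u$ that satisfies $u_P(\epsilon)\le\hat u\le u_P((1-\tau)\epsilon)$ with probability at least $1-\beta$ for every $P\in\mathcal M$.*

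*(b) For $0<\Delta\le\Delta_0$, any estimator that satisfies $u_P(\epsilon)\le\hat u\le(1+\Delta)u_P(\epsilon)$ with probability at least $1-\beta$ for every $P\in\mathcal M$ uses*

$$N\ge c\,\Delta^{-2}\min\{L,1/\Delta\}^{r-2}\ln(1/\beta)$$

*samples.*

**Proof.** Each class is invariant under invertible linear maps, so we may replace $\boldsymbol 1^\top\boldsymbol\xi$ by $\xi_1$ in (1). Every component of $P_-$ has variance at least $4/5$ in this coordinate. Therefore

$$P_-(|\xi_1|>\sqrt L)\ge1-\Phi\big(\sqrt{5L/4}\big)>\epsilon$$

for small $\epsilon$, and hence $u_{P_-}(\epsilon)\ge\sqrt L$. Put $B=8/\gamma$.

(a) Choose $s=B\tau^{1/\nu}/L$, which is at most $s_0$ for small $\epsilon$. Then

$$\psi L=\min\{sL,(sL)^\nu\}\ge B\tau.$$

Let $u=u_{P_-}((1-\tau)\epsilon)$. By (11) with $\Delta=0$,

$$P_+(|\xi_1|>u)\ge e^{2\tau}(1-\tau)\epsilon>\epsilon.$$

A tight rule must thus accept $(\boldsymbol e_1,-u,u)$ under $P_-$ and reject it under $P_+$, each with probability at least $1-\beta$. For an estimator, the event $\{\hat u\le u\}$ gives such a test. Now apply (10) and (12), using $s^r=B^r\tau^2L^{-r}$.

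(b) Let $\Lambda=\min\{L,1/\Delta\}$ and $s=B(\Delta\Lambda)^{1/\nu}/\Lambda$. For small $\epsilon$ and $\Delta$, we have $s\le B/\Lambda\le s_0$. Both $s$ and $s^\nu L^{\nu-1}$ are at least $B\Delta$, so $\Delta\le\gamma\psi/3$.

Applying (11) at $u=u_{P_-}(\epsilon)$ shows that $u_{P_+}(\epsilon)>(1+\Delta)u$. The event $\{\hat u\le(1+\Delta)u\}$ therefore gives a test with both errors at most $\beta$. Apply (10) and (12), using $s^r=B^r\Delta^2\Lambda^{2-r}$. □

**Remark 1.** Part (b) expresses the obstruction in terms of cost. When $L\ge1/\Delta$, it requires $N\ge c\Delta^{-r}$. For two components with proportional covariances, no safe method can guarantee a relative excess reserve of $o(N^{-1/6})$ uniformly over small risk levels.

**Remark 2.** A lower bound on the weights is essential for a polylogarithmic sample size. The exactness condition $\min_kw_k\ge2\epsilon$ of Fathabad et al. does not suffice. For $K\ge2$ and $2K\epsilon\le1$, take

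$$P_-=\mathcal N(\boldsymbol 0,I_n),\qquad P_+=(1-2\epsilon)P_-+2\epsilon\,\mathcal N(M\boldsymbol 1,I_n).$$

Both can be written with $K$ weights of at least $2\epsilon$. For large $M$, the reserve $u_{P_-}((1-\tau)\epsilon)$ is infeasible under $P_+$. Since $\mathrm{KL}(P_-\|P_+)\le-\ln(1-2\epsilon)\le4\epsilon$, inequality (12) gives $N\ge\ln(1/\beta)/(12\epsilon)$.

## 5. Conclusion

For fixed $K$, $n$ and $w\le w_0$, and small $\epsilon$, Theorems 1 and 2 show that a tight TCC approximation requires $\Theta(\tau^{-2}\ln^r(1/\epsilon)\ln(1/\beta))$ samples from a correctly specified mixture. With proportional covariances, the exponents for one, two and three components are 2, 6 and 10. The SOC formulation of Fathabad et al., applied to a minimum-distance fit, attains this order. No other formulation or estimator can improve it.

Several questions remain. The bounds are not matched in $n$ or $w$, and the constant in Theorem 1 comes from compactness arguments, so it does not yet give a numerical sample size. We have also not shown that the fit can be computed efficiently, or that a fit obtained by expectation-maximization has the same guarantee.
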